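# Horizon-Free Generalization in the Value Function of Two-Player Zero-Sum Games of Incomplete Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value of a zero-sum Partially Observable Stochastic Game (zs-POSG) is a function of the distribution of private information, the *statistic*, whose dimension grows without bound. We ask when finitely many statistics can stand in for all others at every horizon. We prove that they can whenever the state is static and observations depend only on actions. In such games the average value converges uniformly over all statistics, regardless of the number of types. This extends the Mertens–Zamir theorem to the universal type space and shows that finitely many orders of belief approximately determine the value at all horizons. When actions are observed, the limit values of all games on a given state set are equicontinuous. Thus Mertens' equicontinuity question, known to have a negative answer for one-shot values, has a positive answer for these limit values. With at most $n$ states and error $1/n$, the number of orders required is $\exp(n^{\Theta(1)})$. Finally, we give one finite zs-POSG with a dynamic state for which uniform convergence and finite-order approximation both fail, on statistics that the game itself generates.

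## 1 Introduction

Point-based planning for POMDPs relies on two facts. The value function is convex in the belief, and the belief space has a finite cover on which the average value varies little, whatever the horizon.

Wiggers, Oliehoek and Roijers [20] established the zero-sum counterpart of the first fact. They wrote the value of a zs-POSG as a function of the plan-time sufficient statistic, and proved it concave in one agent's marginal and convex in the other's. Their purpose was to generalize values from one statistic to another. This paper concerns the counterpart of the second fact. Statistics from different stages lie in different simplices, of growing dimension, and neither concavity nor a Lipschitz bound compares them.

The natural common domain is the compact space of distributions over belief hierarchies. Mertens [13] asked whether value functions are equicontinuous on it. Gensbittel, Pęski and Renault [8] showed that the family of *all one-shot games* is not. That leaves the question that matters for planning, where one game is fixed and the horizon grows. They also noted that a compactness argument would still apply if the statistics reachable in a given game formed a totally bounded set.

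We make three contributions.

1. For every repeated game of incomplete information with state-independent private observations, we prove that the value converges at a rate independent of the type spaces (Theorem 1). Equicontinuity over all horizons follows, and so does existence of the limit value for infinite, correlated type spaces (Theorem 2).
2. For observed actions, we bound the number of belief orders that determine the limit value, uniformly over all action sets and rewards. We prove that exponentially many orders are also necessary (Theorems 2 and 3).
3. We construct a finite zs-POSG whose reachable statistics are not totally bounded, and whose long-run value is not approximately determined by any finite order of belief (Theorem 4).

The classical convergence proof [15] uses the fact that agents with finitely many types run out of information to reveal. With unboundedly many types they need not. We replace that fact by a stability property: near-optimal decision rules can be selected so that they change substantially only a bounded number of times, however much is revealed.

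## 2 Background

This section fixes notation and states the two results from the theory of repeated games that we use. Other literature is discussed in Section 6.

### 2.1 Zero-Sum POSGs and Statistics

**Definition 1.** A **zs-POSG** consists of:

- finite sets of states $S$, joint actions $A_1\times A_2$ and joint observations $\mathcal O_1\times\mathcal O_2$,
- a transition function $\Pr(s'\mid s,a)$ and an observation function $\Pr(o\mid s',a)$,
- a reward $R(s,a_1,a_2)\in[-1,1]$, which agent 1 maximizes and agent 2 minimizes.

Agents recall their own actions and observations. They do not observe rewards. We extend $R$ bilinearly to mixed actions and put $m=\max_i|A_i|$.

**Definition 2.** A **statistic** is a distribution $\sigma$ on $S\times\Theta_1\times\Theta_2$, where $\Theta_1$ and $\Theta_2$ are arbitrary finite sets of **types**.

The plan-time statistics of [20], joined with the state, are the case in which types are action-observation histories (AOHs). We call a statistic *reachable* if a past joint policy induces it from the game's initial state distribution.

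In the game started at $\sigma$, a triple $(s,\theta_1,\theta_2)$ is drawn from $\sigma$ and agent $i$ learns $\theta_i$. We write $v_h(\sigma)$ for the value of the average reward over $h$ stages. For decision rules $x:\Theta_1\to\Delta(A_1)$ and $y:\Theta_2\to\Delta(A_2)$, the one-shot reward is
$$Q(\sigma,x,y)=\mathbb E_\sigma R(s,x(\theta_1),y(\theta_2)).$$

An **$i$-split** of $\sigma$ is the random posterior $\sigma'$ given a finite-valued signal whose conditional law depends only on $\theta_i$. It changes agent $i$'s marginal and preserves the conditional. The concavity and convexity of [20] say that $\mathbb E v_h(\sigma')\le v_h(\sigma)$ for 1-splits, with the reverse inequality for 2-splits.

### 2.2 Repeated Games

**Definition 3.** A **repeated game** is a zs-POSG in which the state never changes and the observation function $\Pr(o\mid a)$ does not depend on the state. It has **observed actions** if each agent's observation is the other's action.

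In general the observations may be private, noisy and correlated. What agent 2 can learn about a mixed action $x$ is its *footprint*
$$(\phi_1x)(a_2,o_2)=\frac1m\sum_{a_1}x(a_1)\Pr(o_2\mid a_1,a_2).$$
Define $\phi_2$ symmetrically. Both linear maps have Euclidean operator norm at most 1.

A decision rule is **non-revealing** if all types have the same footprint. Let $u(\sigma)$ be the value of $Q(\sigma,\cdot,\cdot)$ when both agents are restricted to non-revealing rules. For fixed type sets, $u$ is continuous.

**Fact 1** ([15, 16]; [14, Chapter VI]). For fixed finite type sets there is a continuous function $v$ on $\Delta(S\times\Theta_1\times\Theta_2)$ such that
$$v(\sigma)=\max_{\text{1-splits}}\mathbb E\min(u,v)(\sigma')=\min_{\text{2-splits}}\mathbb E\max(u,v)(\sigma').\tag{1}$$
This function is concave under 1-splits and convex under 2-splits.

### 2.3 Belief Hierarchies

**Definition 4.** Let $b_i^0$ be constant. The **belief of order $k+1$**, written $b_i^{k+1}(\theta_i)$, consists of $b_i^k(\theta_i)$ and the conditional law of $(s,b_{-i}^k)$ given $\theta_i$. We write $\sigma\equiv_k\sigma'$ if $(s,b_1^k,b_2^k)$ has the same law under both statistics.

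Let $\Pi$ be the space of consistent (common) priors on the universal belief space over $S$, with the weak topology.

**Fact 2** ([14, Theorem III.3.1, Propositions III.4.3–4]; see also [8]). The space $\Pi$ is compact and metrizable. Each statistic induces an element of $\Pi$, and these elements are dense. For every one-shot game over $S$ with finite action sets, the value exists and is continuous on $\Pi$, and a statistic has the same value as the prior it induces.

A *plan* is a deterministic map from an agent's observation sequences to actions. The $h$-stage game is a one-shot game whose actions are plans, so Fact 2 applies to each $v_h$ separately.

## 3 Structure in One-Shot Value

Optimal decision rules can change abruptly with the statistic. In this section we select near-optimal rules for the non-revealing game that do so only rarely. Fix a repeated game and $\varepsilon\in(0,1)$. We use $|\cdot|$ for the Euclidean norm.

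### 3.1 Selecting Decision Rules

Measure how revealing a rule $x$ is by
$$\operatorname{var}_1(x)=\mathbb E_\sigma\big|\phi_1(x(\theta_1)-\mathbb E_\sigma x)\big|^2,$$
and define $\operatorname{var}_2(y)$ likewise.

Hoffman's bound [10] gives a constant $H\ge1$, depending only on the observation function, with the following property. For any mixed action $z$ and any $c\in\phi_i(\Delta(A_i))$, some mixed action with footprint $c$ is within $\ell_1$-distance $H|\phi_iz-c|$ of $z$. Taking $c$ to be the mean footprint, every rule $x$ has a non-revealing rounding $\hat x$ with
$$\mathbb E_\sigma\|x-\hat x\|_1\le H\sqrt{\operatorname{var}_1(x)}.\tag{2}$$
The same holds for agent 2.

Set
$$\Lambda=H^2/\varepsilon,\qquad G=3m+8\Lambda,\qquad J=\lceil4G^2/\varepsilon^2\rceil,\qquad \eta=1/(G\sqrt J).$$
Starting from uniform rules $x^0,y^0$, iterate
$$\begin{aligned}
x^{j+1}&=\operatorname{Proj}\Big(x^j+\eta\big(\mathbb E_\sigma[R(s,\cdot,y^j)\mid\theta_1]-2\Lambda\phi_1^\top\phi_1(x^j-\mathbb E_\sigma x^j)\big)\Big),\\
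y^{j+1}&=\operatorname{Proj}\Big(y^j-\eta\big(\mathbb E_\sigma[R(s,x^j,\cdot)\mid\theta_2]+2\Lambda\phi_2^\top\phi_2(y^j-\mathbb E_\sigma y^j)\big)\Big).
\end{aligned}\tag{3}$$
Here Proj is Euclidean projection onto the simplex, applied separately to each type. Let $x_\sigma$ and $y_\sigma$ be the averages of iterates $0,\dots,J-1$.

**Lemma 1.** *For every statistic $\sigma$:*

1. *$Q(\sigma,x_\sigma,y)\ge u(\sigma)-2\varepsilon-\Lambda\operatorname{var}_2(y)$ for every rule $y$;*
2. *some non-revealing rule $\hat x_\sigma$ satisfies $\mathbb E_\sigma\|x_\sigma-\hat x_\sigma\|_1\le2\varepsilon$;*
3. *$|Q(\sigma,x_\sigma,y_\sigma)-u(\sigma)|\le6\varepsilon$.*

*Proof.* See Appendix A. ∎

### 3.2 Stability under Revelation

Let $(\mathcal F_t)$ be any finite filtration on a finite probability space carrying $(s,\theta_1,\theta_2)$. Let $\sigma_t$ be the posterior statistic given $\mathcal F_t$. The mixed actions selected for the realized types are
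$$X_t=x_{\sigma_t}(\theta_1),\qquad Y_t=y_{\sigma_t}(\theta_2).$$

**Lemma 2.** *There is a number $N=\exp(O(\varepsilon^{-6}))$, depending only on $\varepsilon$ and the observation function, such that the times can be partitioned into at most $N$ deterministic intervals with*
$$\mathbb E\|X_t-X_{t'}\|_1\le\varepsilon,\qquad \mathbb E\|Y_t-Y_{t'}\|_1\le\varepsilon$$
*whenever $t$ and $t'$ lie in the same interval.*

*Proof.* See Appendix A. ∎

The statistics $\sigma_t$ themselves satisfy no such bound. Revealing a fresh bit of a type at each step moves them by a constant in total variation every time.

## 4 Structure in Repeated-Game Value

We now carry the one-shot results over to the sequential setting.

### 4.1 Uniform Convergence

**Theorem 1.** *In every repeated game, $v_\infty=\lim_hv_h$ exists and is the function in (1). For all statistics $\sigma$ and all $h\ge2$:*

1. *$|v_h(\sigma)-v_\infty(\sigma)|\le C(\ln h)^{-1/6}$, where $C$ depends only on the observation function;*
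2. *with observed actions, $|v_h(\sigma)-v_\infty(\sigma)|\le\sqrt{2\ln|S|/h}$.*

*Proof.* Fix the type sets. Call $f$ a *subsolution* if it is convex under 2-splits and every $\sigma$ has a 1-split with
$$\mathbb E\min(u,f)(\sigma')\ge f(\sigma).\tag{4}$$
In particular $f\le1$. We prove that $v_h$ is at least $f$ minus the stated error, for every subsolution $f$. The function in Fact 1 is a subsolution, and exchanging the agents gives the opposite inequality for it.

By the minimax theorem, it suffices to construct a reply to each fixed policy of agent 2.

*The reply.* Divide play into blocks of $L=\lceil\Lambda/\varepsilon^2\rceil$ stages. Agent 1 maintains a filtration, starting from the trivial $\mathcal F_0$, with posteriors $\sigma_t$. In block $b=0,1,\dots$ it proceeds as follows.

- It privately draws the signal of a split (4) of $\sigma_{2b}$. Adding this signal gives $\mathcal F_{2b+1}$.
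- At each stage it independently *probes* with probability $\varepsilon$, by playing a uniform action. Otherwise it follows $\hat x_{\sigma_{2b+1}}$.
- It records which stages were probes, and its actions and observations at those stages only. Adding this record gives $\mathcal F_{2b+2}$.

Neither kind of stage makes the law of the record or of agent 2's observation depend on $\theta_1$, given the earlier signals. Probes ignore the type, and the other stages use a non-revealing rule. Hence the joint probability of $(s,\theta_1,\theta_2)$, an atom $F$ of $\mathcal F_t$, and agent 2's current AOH $\omega$ factors as
$$\sigma(s,\theta_1,\theta_2)\,\psi_1(\theta_1,F)\,\psi_2(\theta_2,F,\omega),\tag{5}$$
where $\psi_1$ is the product of the probabilities of the split signals.

It follows that $\sigma_{2b+2}$ is a 2-split of $\sigma_{2b+1}$. Together with (4), this shows that $\mathbb Ef(\sigma_t)$ is nondecreasing, and
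$$\mathbb Eu(\sigma_{2b+1})\ge\mathbb Ef(\sigma_{2b})\ge f(\sigma).\tag{6}$$

*Agent 2 is nearly non-revealing in hindsight.* Fix a complete block and write $t=2b+1$. Let $\mu$ be the empirical distribution of agent 2's actions in the block, and put $y(\theta_2)=\mathbb E[\mu\mid\theta_2,\mathcal F_{t+1}]$.

To a probe with outcome $(a_1,o_1)$, assign the vector with entry $|A_1|/(m\varepsilon)$ at $(a_1,o_1)$ and zeros elsewhere. Assign the zero vector to other stages. Given the past and agent 2's current action $a_2$, this vector has mean $\phi_2a_2$ and second moment at most $1/\varepsilon$. Its block average $\hat c$ therefore satisfies $\mathbb E|\hat c-\phi_2\mu|^2\le1/(\varepsilon L)$.

The average $\hat c$ is $\mathcal F_{t+1}$-measurable. Computing the variance under $\sigma_{t+1}$ and using Jensen's inequality, we obtain
$$\Lambda\,\mathbb E\operatorname{var}_2(y)\le\Lambda\,\mathbb E|\phi_2y-\hat c|^2\le\Lambda\,\mathbb E|\phi_2\mu-\hat c|^2\le\varepsilon.\tag{7}$$

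*The reward.* Apply Lemma 2 to the filtration just constructed. Call the block *good* if $t$ and $t+1$ lie in the same interval. At most $N-1$ blocks are not good.

Probing and rounding each cost at most $2\varepsilon$ per stage. The expected average reward of a good block is thus at least
$$\begin{aligned}
\mathbb ER(s,X_t,\mu)-4\varepsilon
&\ge\mathbb ER(s,X_{t+1},\mu)-5\varepsilon\\
&=\mathbb EQ(\sigma_{t+1},x_{\sigma_{t+1}},y)-5\varepsilon\\
&\ge\mathbb Eu(\sigma_{t+1})-8\varepsilon.
\end{aligned}$$
The equality holds because, by (5), $\mu$ is independent of $(s,\theta_1)$ given $\theta_2$ and $\mathcal F_{t+1}$. The last inequality uses Lemma 1(1) and (7).

By Lemma 1(3), applied at both times, and by (6),
$$\mathbb Eu(\sigma_{t+1})\ge\mathbb ER(s,X_{t+1},Y_{t+1})-6\varepsilon\ge\mathbb ER(s,X_t,Y_t)-8\varepsilon\ge f(\sigma)-14\varepsilon.$$
At most $NL$ stages lie outside complete good blocks. Therefore
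$$v_h(\sigma)\ge f(\sigma)-22\varepsilon-2NL/h.$$
The error is at most $23\varepsilon$ once $h\ge2NL/\varepsilon=\exp(O(\varepsilon^{-6}))$. This proves item 1.

*Observed actions.* Non-revealing rules now ignore the type. So $u(\sigma)$ is the value of the matrix $\sum_sp(s)R(s,\cdot,\cdot)$, where $p$ is the state marginal of $\sigma$.

Use blocks of one stage and no probes. After the split, agent 1 plays an optimal mixed action of this matrix and records the joint action. Equations (5) and (6) still hold. Let $p_t$ be the state marginal of $\sigma_t$. Given $\mathcal F_{2b+1}$, the two actions are independent, and both are $\mathcal F_{2b+2}$-measurable. The expected stage reward is therefore at least
$$\mathbb Eu(\sigma_{2b+1})-\mathbb E\|p_{2b+2}-p_{2b+1}\|_1.$$
Pinsker's inequality and the entropy chain rule give $\sum_t\mathbb E\|p_{t+1}-p_t\|_1^2\le2\ln|S|$. Item 2 follows from Cauchy–Schwarz. ∎

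The constant in item 1 does not depend on $|S|$ either. It therefore covers repetitions of the families of Bayesian games in [20], where rewards depend arbitrarily on the joint type.

### 4.2 Generalization across Statistics

At a fixed horizon, an elementary bound relates values to belief orders.

**Lemma 3.** *If each agent has at most $M$ plans for horizon $h$, and $\sigma\equiv_k\sigma'$ with $k\ge1$, then*
$$|v_h(\sigma)-v_h(\sigma')|\le\sqrt{8\ln M/k}.$$

*Proof.* See Appendix A. ∎

Since $\ln M$ can be exponential in $h$, this says little about long games. Theorem 1 removes the dependence on the horizon.

**Theorem 2.** *Fix $S$ with $|S|\ge2$, and let $\varepsilon\in(0,1)$.*

1. *In every repeated game, the functions $v_h$ converge uniformly on $\Pi$ and are equicontinuous. Moreover, there is a $k$ such that $\sigma\equiv_k\sigma'$ implies $\sup_h|v_h(\sigma)-v_h(\sigma')|\le\varepsilon$.*
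2. *The limit values of all repeated games over $S$ with observed actions, with arbitrary finite action sets and rewards in $[-1,1]$, form one equicontinuous family on $\Pi$. For some*
$$k=\exp\!\big(O(\varepsilon^{-2}|S|\ln|S|\ln(2/\varepsilon))\big),$$
*the relation $\sigma\equiv_k\sigma'$ implies $|v_\infty(\sigma)-v_\infty(\sigma')|\le\varepsilon$ in all of these games.*

*Proof.* By Theorem 1, the sequence $(v_h)$ is uniformly Cauchy on statistics. By Fact 2 it is uniformly Cauchy on $\Pi$. A uniformly convergent sequence of continuous functions on a compact space is equicontinuous. Next choose $h_0$ with $|v_h-v_{h_0}|\le\varepsilon/3$ for all $h\ge h_0$, and apply Lemma 3 with error $\varepsilon/3$ to the horizons up to $h_0$. This proves item 1.

For item 2, take an $\ell_1$ $\varepsilon$-net of $\Delta(S)$ with $m'\le(3/\varepsilon)^{|S|}$ points. Given a game, define a second game with observed actions as follows. Each agent has one action per net point, and that action is rewarded as an optimal mixed action of the mean reward matrix at that point.

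The new non-revealing value satisfies $|u'-u|\le2\varepsilon$. Hence $v'_\infty-2\varepsilon$ is a subsolution for the original game. The proof of Theorem 1 and symmetry give $|v_\infty-v'_\infty|\le2\varepsilon$. With $h=\lceil2\ln|S|/\varepsilon^2\rceil$, we obtain
$$|v_\infty-v'_h|\le3\varepsilon.\tag{8}$$

The functions $v'_h$ lie in a compact subset of $C(\Pi)$, because they depend 1-Lipschitzly on a reward table in $[-1,1]^{|S|\times m'\times m'}$. By (8), the limit values are totally bounded in $C(\Pi)$, and hence equicontinuous.

The second game has $\ln M\le h(m')^h\ln m'$. Lemma 3 with $k\ge8\ln M/\varepsilon^2$, combined with (8), gives error $7\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

Item 1 supplies the covering property sought in the introduction. Every repeated game has a finite list of statistics such that each statistic, with any number of types, has the same values as one listed statistic at all horizons, up to $\varepsilon$.

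## 5 Limits of Generalization

We next show that exponentially many orders are necessary, and that the static state cannot be dropped. Both proofs use statistics that hide one bit deep in the belief hierarchy.

### 5.1 Chains

Let $\mathbb F$ be a field with $q$ elements. For a key $\kappa=(\alpha,\beta)\in\mathbb F^2$ and a message $e\in\mathbb F^3$, put
$$\operatorname{tag}(\kappa,e)=\beta+\alpha e^{(1)}+\alpha^2e^{(2)}+\alpha^3e^{(3)}.$$
A pair $(e,\tau)$ is *valid under* $\kappa$ if $\tau=\operatorname{tag}(\kappa,e)$.

**Definition 5.** A **chain** of length $D\ge2$ with bit $\nu\in\{0,1\}$ is the following statistic $\sigma^{D,\nu}$.

- Agent 1 holds the odd positions in $\{0,\dots,D\}$, and agent 2 holds the even ones.
- Side data $(\xi_0,\xi_1,\xi_2)$ have a finite joint law that does not depend on $\nu$. Each position $j\ge1$ has a pad $\rho_j\in\mathbb F^2$, determined by its holder's side data.
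- Keys $\kappa_0,\dots,\kappa_D$ are uniform, mutually independent, and independent of the side data.
- Card 0 is $\kappa_0$. For $j\ge1$, card $j$ is $(e_j,\tau_j)$, where $e_j=(\kappa_j+\rho_j,\mathbf 1_{j=D})$ and $\tau_j=\operatorname{tag}(\kappa_{j-1},e_j)$.
- Agent $i$'s type consists of $\xi_i$ and its cards. The state is $(\xi_0,\kappa_0,w)$, where $w=e_D^{(1)}+\nu$.

The holder of position $j$ can compute $\kappa_j$. Call agent 1 *favored* when $\nu=1$, and agent 2 favored when $\nu=0$.

**Lemma 4.** *For every chain:*

1. *$\sigma^{D,0}\equiv_{D-1}\sigma^{D,1}$;*
2. *given the type of the holder of position $j\ge1$, any pair other than card $j$ is valid under $\kappa_{j-1}$ with probability at most $3/q$.*

*Proof.* See Appendix A. ∎

### 5.2 Exponentially Many Orders

Let $D=2^d$, and let $q$ be a power of two with $12(d+1)\le q<24(d+1)$. Draw $d+1$ independent uniform pads, numbered $0,\dots,d$. Position $j$ uses pad $a$, where $2^a$ is the largest power of two dividing $j$. Thus pad 0 belongs to agent 1 and the others to agent 2.

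Consider the following public *debate*. To *query* a position, its holder announces a pair in $\mathbb F^4$, and the other agent then accepts or rejects it.

1. Query $D$. If the announced message $\hat e_D$ is accepted, agent 1 wins when $w-\hat e_D^{(1)}=1$, and agent 2 wins otherwise.
2. If it is rejected, set $(l,r)=(0,D)$. Repeat $d$ times: query the midpoint, which replaces $l$ if accepted and $r$ if rejected.
3. Now $r=l+1$. Recover a key by subtracting $\rho_l$ from the first two coordinates of the message announced at $l$, or use $\kappa_0$ if $l=0$. The holder of $r$ wins exactly when its announcement at $r$ is valid under this key.

After padding with dummy moves, the debate has $n=2(d+1)$ moves. Each move has a fixed owner and can be encoded in $\mathbb F^4$. The *honest* policy announces true cards, and accepts an announcement at $j$ exactly when it is valid under $\kappa_{j-1}$.

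**Lemma 5.** *The favored agent, playing honestly, loses the debate with probability at most $1/4$ against any opponent.*

*Proof.* See Appendix A. ∎

A repeated game has no changing state in which to store this debate. We store its moves in revealed information.

**Theorem 3.** *For every $d\ge1$ there is a repeated game with observed actions and $O(d^{10})$ states, and there are statistics $\sigma^0\equiv_{2^d-1}\sigma^1$, such that*
$$v_\infty(\sigma^1)-v_\infty(\sigma^0)=\Omega(d^{-7}).$$

*Proof.* For every debate move $t\le n$ and every $a\in\mathbb F^4$, add an independent uniform sign $c_{t,a}$ to the side data of the owner of move $t$.

*The stage game.* An action has two parts. The agent *claims* an initial segment of its own moves, giving a move $a_t$ and a sign $z_t$ for each. It also *bets* on any subset of the opponent's moves, giving a pair $(a'_t,z'_t)$ for each.

Put $B=16n(n+1)$. An auxiliary reward $R^\circ$ is the sum of three kinds of zero-sum transfer.

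- **Verdict.** If all moves are claimed, the winner of the resulting debate receives 1. Otherwise the owner of the first unclaimed move pays 1.
- **Fines.** An agent pays $B$ for each claim with $z_t\ne c_{t,a_t}$.
- **Bets.** If move $t$ is claimed with $a_t\ne a'_t$, the bettor receives $2z'_tc_{t,a'_t}$. Other bets pay nothing.

Call the signs and pads *items*. There are $K=nq^4+d+1$ of them. For a given joint action, each transfer depends on $(\kappa_0,w)$ and at most one item. Assign transfers that need no item to pad 0.

Let $\xi_0$ consist of an independent uniform item index and the value of that item. Define $R$ as the sum of the transfers assigned to that item, divided by $B$. A sign cannot enter both a fine and a paying bet, so $|R|\le1$. Neither agent learns the index. Under any joint policy, the expectation of $R$ is therefore that of $R^\circ/(KB)$. There are at most $Kq^5=O(d^{10})$ states.

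*The favored agent's policy.* Let $h\ge8n$ and $\gamma=8n/h$. The favored agent keeps a *log*, which is an initial segment of the debate with a sign for each move. Whenever the next move is its own, it immediately appends the honest move and the true sign. At every stage it claims its own logged moves and bets on the opponent's logged pairs.

Call a stage *contested* if the log is incomplete and the opponent claims the next missing move. After a contested stage, the favored agent appends that claim to the log with probability $\gamma$.

*The reward.* The favored agent pays no fines. The opponent's bets have mean zero, since flipping the sign of a move that the favored agent did not choose leaves the play unchanged. We omit those bets below.

Call the log *spoiled* if it contains a wrong sign. While it is unspoiled, the favored agent's bets are nonnegative, and there are three cases.

- The log is incomplete and the stage is uncontested. The first unclaimed move is then the opponent's, so the favored agent receives at least 1.
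- The stage is contested. The favored agent receives at least $-1$.
- The log is complete. An opponent who omits a move loses the verdict, and one who changes a move loses a bet of 2. So the favored agent receives at least 1, unless it loses the logged debate.

When the log is spoiled, it receives at least $-1-2n$. All these bounds hold before fines are added.

Let $Z$ count the contested stages, and let $Z'$ count those in which the claim for the next missing move has a wrong sign. Then $\gamma\,\mathbb EZ\le n$, and the log is ever spoiled with probability at most $\gamma\,\mathbb EZ'$.

The opponent's logged moves depend only on its type, earlier logged moves, and independent randomness. By Lemma 5, the log becomes a lost debate with probability at most $1/4$. The favored agent's expected total under $R^\circ$ is thus at least
$$h-2\,\mathbb EZ-\frac h2-(2n+2)h\gamma\,\mathbb EZ'+B\,\mathbb EZ'\ \ge\ \frac h4.$$
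Here $2\,\mathbb EZ\le h/4$, and the two terms in $Z'$ cancel.

Consequently $v_\infty(\sigma^{D,1})-v_\infty(\sigma^{D,0})\ge1/(2KB)=\Omega(d^{-7})$. Lemma 4 gives the required equivalence. ∎

Theorems 2 and 3 together determine the order of growth for observed actions. If the number of states and the inverse error are both bounded by $n$, the worst-case number of belief orders needed for the limit value is $\exp(n^{\Theta(1)})$.

### 5.3 A Dynamic State

**Theorem 4.** *There is a finite zs-POSG with reachable statistics $\sigma^{D,0}\equiv_{D-1}\sigma^{D,1}$, for all $D\ge2$, such that:*

1. *$v_h(\sigma^{D,1})\ge0.6$ and $v_h(\sigma^{D,0})\le-0.6$ whenever $h\ge4D$;*
2. *$v_h(\sigma^{D,1})\le0.1$ whenever $h\le D$.*

*Proof.* Use chains with $q=64$, zero pads and no side data. The game has two phases.

In the *dealing phase*, the state holds $\kappa_0$, the latest card and its parity. Initially $\kappa_0$ is uniform, and agent 2 receives it with its first observation. At each stage nature draws the next card and shows it to its holder. Agent 1's action specifies whether this card is the last and, if so, the bit $\nu$. In that case $w$ is stored, and one further stage erases the card from the state. A deterministic past policy therefore reaches any chosen $\sigma^{D,\nu}$.

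In the *checking phase*, the state holds $w$, a current key, initially $\kappa_0$, and whose turn it is, initially agent 1's. There are no further observations. The agent on turn plays a pair $(e,\tau)$.

- If the pair is invalid under the current key, that agent loses.
- If it is valid and $e^{(3)}\ne0$, agent 1 wins when $w-e^{(1)}=1$, and agent 2 wins otherwise.
- If it is valid and $e^{(3)}=0$, the key becomes $(e^{(1)},e^{(2)})$ and the turn passes.

A win leads to an absorbing state with reward $+1$ for the winner. All other rewards are zero.

Suppose one agent plays its true cards in order. The opponent's actions depend only on its type and private randomness. By Lemma 4(2), its first departure from its cards is valid with probability at most $3/q$. Outside this event, either the opponent loses at that departure or all $D$ cards are played truthfully.

The favored agent therefore guarantees at least $1-D/h-6/q$ for $h\ge D$, which gives item 1. If $h\le D$, truthful play produces no reward within the horizon. Agent 2 then holds the value to at most $3/q$, which gives item 2. ∎

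In this game, no subsequence of $(v_h)$ converges uniformly on the reachable statistics. Moreover, the statistics $\sigma^{4^j,1}$, $j\ge1$, are pairwise at least $1/2$ apart in the distance $\sup_h|v_h(\sigma)-v_h(\sigma')|$. Hence no finite set of representatives works for all horizons, however they are chosen.

## 6 Related Work

The structure found in [20] has led to solvers for finite-horizon zs-POSGs, notably those of Delage et al. [4] and Escudie et al. [5]. Their continuity results compare statistics over a common set of histories. Interactive POMDPs [9] truncate belief hierarchies by design. Theorems 2–4 describe when such a truncation retains the zero-sum value.

Mertens and Zamir [15] proved convergence for repeated games with finitely many types, with error bounds that grow with the number of types. Our use of splits and exploration against a known opposing policy comes from their proof. Item 2 of Theorem 1 is their argument with the variation measured on the state marginal, using the entropy bound studied by Neyman [17]. Item 1 needs Lemma 2, because with hidden actions $u$ itself depends on the whole hierarchy. Infinite type spaces were treated by Gensbittel [7] for one-sided information, and by Cardaliaguet and Rainer [2] in continuous time. We know of no earlier convergence theorem for arbitrary correlated type spaces on both sides. For dynamic states, Ziliotto [21] showed that the limit value can fail to exist even with public information, where equicontinuity in the belief does hold.

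The closest work is that of Gensbittel, Pęski and Renault [8]. We take from them the idea of dealing alternate terms of a Markov chain to the agents and penalizing the first inconsistent report. Their construction is probabilistic and uses a growing family of one-shot games. Ours uses polynomial authentication in the style of Wegman and Carter [19]. Theorem 4 shows that the total boundedness contemplated in Remark 3 of their preprint can fail within a single finite game.

The bisection debate follows the refereed games of Feige and Kilian [6] and Kol and Raz [11]. Lemma 2 iterates the energy-increment argument familiar from regularity lemmas [18] and agreement protocols [1]. Lemma 3 uses the principle from distributed optimization [12] that $k$ local updates see only a neighborhood of depth $k$.

## 7 Conclusions and Future Work

For repeated games with state-independent observations, values generalize across statistics uniformly in the horizon, and the limit value exists on the whole universal type space. With observed actions, the limit values are equicontinuous over all games, although exponentially many orders of belief may be needed. A dynamic state can destroy every finite cover, so a method for general zs-POSGs cannot rely on one.

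Several questions remain. We do not know the optimal rate in Theorem 1(1). Theorem 3 lets the number of states grow, so the optimal number of orders for a fixed state set is open. We also do not know whether equicontinuity holds for a static state with state-dependent observations, or for a static hidden parameter combined with observed actions and a publicly observed dynamic state.

## A Appendix

**Proof of Lemma 1.** Suppress $\sigma$, and define the concave-convex function
$$P(x,y)=Q(x,y)-\Lambda\operatorname{var}_1(x)+\Lambda\operatorname{var}_2(y).$$
Iteration (3) is projected gradient ascent and descent on $P$, in the $L^2$ spaces of the two type marginals. The gradients have norm at most $\sqrt m+2\sqrt2\Lambda\le G$, and every rule is within distance 1 of the uniform rule. Each agent's regret is therefore at most $1/(2\eta)+\eta G^2J/2=G\sqrt J$ [22]. Hence, for all $x$ and $y$,
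$$P(x,y_\sigma)-P(x_\sigma,y)\le2G/\sqrt J\le\varepsilon.\tag{9}$$

Let $x^*,y^*$ be optimal non-revealing rules. For $a\ge0$ we have $H\sqrt a\le\varepsilon/2+\Lambda a/2$. Rounding by (2) thus gives
$$\begin{aligned}
P(x^*,y_\sigma)&\ge u-\tfrac\varepsilon2+\tfrac\Lambda2\operatorname{var}_2(y_\sigma),\\
P(x_\sigma,y^*)&\le u+\tfrac\varepsilon2-\tfrac\Lambda2\operatorname{var}_1(x_\sigma).
\end{aligned}\tag{10}$$
The first inequality and (9) yield $P(x_\sigma,y)\ge u-3\varepsilon/2$, which implies item 1.

Both inequalities in (10), together with (9), yield
$$\Lambda\operatorname{var}_1(x_\sigma)+\Lambda\operatorname{var}_2(y_\sigma)\le4\varepsilon.$$
Item 2 now follows from (2). Taking $y=y_\sigma$ in item 1 gives $Q(x_\sigma,y_\sigma)\ge u-6\varepsilon$. The upper bound in item 3 is symmetric. ∎

**Proof of Lemma 2.** Write $\|Z\|^2=\mathbb E|Z|^2$. The *oscillation* of a sequence $(Z_t)$ on an interval is the largest $\|Z_t-Z_{t'}\|$ within it.

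We first prove a refinement property. Suppose that $|Z_t|\le1$, that $(Z_t)$ has oscillation at most $\rho$ on an interval, and that $(\mathcal G_t)$ is a filtration. Then at most $1/\rho^2$ cuts divide the interval into pieces on which $\mathbb E[Z_t\mid\mathcal G_t]$ has oscillation at most $3\rho$.

To see this, fix $t_0$ in the interval and put $M_t=\mathbb E[Z_{t_0}\mid\mathcal G_t]$. For $t\le t'$,
$$\|M_{t'}-M_t\|^2=\|M_{t'}\|^2-\|M_t\|^2.$$
Cut whenever $\lfloor\|M_t\|^2/\rho^2\rfloor$ increases, which happens at most $1/\rho^2$ times. On each piece, $(M_t)$ has oscillation at most $\rho$. Since $\|\mathbb E[Z_t\mid\mathcal G_t]-M_t\|\le\rho$, the property follows.

Let $X_t^j,Y_t^j$ be the iterates (3) for $\sigma_t$, evaluated at the realized types. Put
$$\rho_j=\frac{\varepsilon}{\sqrt m}\,e^{-\sqrt J}\,(1+1/\sqrt J)^j.$$
We construct successively finer partitions, such that $X^j$ and $Y^j$ have oscillation at most $\rho_j$ on each interval of the $j$-th partition. For $j=0$ one interval suffices.

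The next iterates involve four conditional expectations:
$$\mathbb E[R(s,\cdot,Y_t^j)/m\mid\theta_1,\mathcal F_t],\quad
\mathbb E[R(s,X_t^j,\cdot)/m\mid\theta_2,\mathcal F_t],\quad
\mathbb E[X_t^j\mid\mathcal F_t],\quad
\mathbb E[Y_t^j\mid\mathcal F_t].$$
Each integrand has Euclidean norm at most 1. Each has oscillation at most $\rho_j$, because the reward matrices have operator norm at most $m$. By the refinement property, each interval splits into at most $1+4/\rho_0^2$ pieces on which all four expectations have oscillation at most $3\rho_j$.

On such a piece, each gradient in (3) has oscillation at most $3m\rho_j+2\Lambda(\rho_j+3\rho_j)=G\rho_j$. Projection is nonexpansive, so the next iterates have oscillation at most $(1+\eta G)\rho_j=\rho_{j+1}$.

The final partition has at most $N=(1+4/\rho_0^2)^J$ intervals. On each, all iterates and hence their averages have oscillation at most $\rho_J\le\varepsilon/\sqrt m$. This gives the stated $\ell_1$ bounds. Finally, $J=O(\varepsilon^{-4})$ and
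$$\ln N=O\big(J^{3/2}+J\ln(m/\varepsilon)\big)=O(\varepsilon^{-6}).\qquad∎$$

**Proof of Lemma 3.** View the game as a one-shot game over plans, with payoff $U(s,\cdot,\cdot)\in[-1,1]$. Let every type run exponential weights for $k$ rounds, starting uniformly, with a learning rate depending only on $k$ and $M$. A type's payoff vector in each round is the conditional expectation of $U$, given that type, against the opponent's current rule.

By induction, the rule in round $j=0,\dots,k-1$ is a function of $b_i^j$, and this function is the same for every statistic. The average expected payoff $g$ over the rounds is therefore determined by the law of $(s,b_1^k,b_2^k)$.

Each type has average regret at most $r=\sqrt{2\ln M/k}$ [3, Theorem 2.2]. Averaging over types gives $g-r\le v_h\le g+r$. The two statistics share the same $g$, so their values differ by at most $2r$. ∎

**Proof of Lemma 4.** For item 1, let the label $g_i^j$ consist of $\xi_i$, agent $i$'s cards at positions at most $j$, and $w$ if agent $i$ holds position $D$.

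We claim that, for $j\le D-2$, the conditional law of $(s,g_{-i}^j)$ given $\theta_i$ is a function of $g_i^{j+1}$, and that this function does not depend on $\nu$.

Let $j^*\in\{j,j+1\}$ be the position held by agent $i$. Condition on all side data and on $\kappa_0,\dots,\kappa_{j^*}$. Apart from their fixed flags, agent $i$'s later cards are independent and uniform. Indeed, each message contains a fresh key, and each tag contains a fresh $\beta$ from the preceding key. These cards thus carry no information about the side data or the cards up to position $j^*$.

If agent $i$ holds $D$, then $w$ is in its label. Otherwise $w$ is uniform and independent of all side data and all cards before $D$. This proves the claim.

By induction, $b_i^j$ is a function of $g_i^j$ for $j\le D-1$, with the same function for both bits. The law of $(s,g_1^{D-1},g_2^{D-1})$ does not depend on $\nu$, because $w$ is uniform and independent of its other components. Item 1 follows.

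For item 2, condition on the side data, the holder's keys, and the $\alpha$-coordinates of the other agent's keys. The holder's tags are still independent and uniform. So the coordinate $\alpha$ of $\kappa_{j-1}$ is uniform given the holder's type. A different pair $(\hat e,\hat\tau)$ is valid only if
$$\hat\tau-\tau_j=\sum_{a=1}^3\alpha^a\big(\hat e^{(a)}-e_j^{(a)}\big).$$
This is a nontrivial polynomial equation of degree at most three, so it has at most three solutions. ∎

**Proof of Lemma 5.** Call it a *forgery* if the honest agent accepts a pair other than the true card. Suppose there is no forgery. Then every accepted message is true.

If position $D$ is accepted, the favored agent wins. Otherwise the recovered key is $\kappa_l$. If the honest agent holds $r$, its true card is valid and it wins. If the opponent holds $r$, the honest agent rejected the announcement because it was invalid under $\kappa_l$, and again it wins.

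To bound the probability of a forgery, consider an ideal execution in which the honest agent accepts exactly the true cards. It agrees with the real execution up to the first forgery.

Each pad is used by at most one queried position. Thus, apart from its fixed flag, each honest message is uniform given all keys, the opponent's type and the preceding ideal transcript. Its tag is computed with a key that the opponent knows. The opponent can also compute the ideal decisions to accept or reject.

The ideal transcript can therefore be generated from the opponent's type and randomness independent of the keys. By Lemma 4(2), each false announcement in it is valid with probability at most $3/q$. There are at most $d+1$ announcements, so a forgery has probability at most $3(d+1)/q\le1/4$. ∎

## References

[1] S. Aaronson, 'The complexity of agreement', *STOC*, 2005.

[2] P. Cardaliaguet and C. Rainer, 'Games with incomplete information in continuous time and for continuous types', arXiv:1202.4845, 2012.

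[3] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[4] A. Delage, O. Buffet, J. S. Dibangoye and A. Saffidine, 'HSVI can solve zero-sum partially observable stochastic games', *Dynamic Games and Applications* 14, 2024.

[5] E. C. Escudie, M. Sabatelli, O. Buffet and J. S. Dibangoye, 'ε-Optimally solving two-player zero-sum POSGs', arXiv:2511.11282, 2025.

[6] U. Feige and J. Kilian, 'Making games short', *STOC*, 1997.

[7] F. Gensbittel, 'Extensions of the Cav(u) theorem for repeated games with incomplete information on one side', *Mathematics of Operations Research* 40, 2015.

[8] F. Gensbittel, M. Pęski and J. Renault, 'Value-based distance between information structures', *Theoretical Economics* 17, 2022. Earlier preprint: 'The large space of information structures', arXiv:1904.00875.

[9] P. J. Gmytrasiewicz and P. Doshi, 'A framework for sequential planning in multi-agent settings', *Journal of AI Research* 24, 2005.

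[10] A. J. Hoffman, 'On approximate solutions of systems of linear inequalities', *Journal of Research of the National Bureau of Standards* 49, 1952.

[11] G. Kol and R. Raz, 'Competing-provers protocols for circuit evaluation', *Theory of Computing* 10, 2014.

[12] F. Kuhn, T. Moscibroda and R. Wattenhofer, 'Local computation: lower and upper bounds', *Journal of the ACM* 63, 2016.

[13] J.-F. Mertens, 'Repeated games', *Proceedings of the International Congress of Mathematicians*, Berkeley, 1986.

[14] J.-F. Mertens, S. Sorin and S. Zamir, *Repeated Games*, Cambridge University Press, 2015.

[15] J.-F. Mertens and S. Zamir, 'The value of two-person zero-sum repeated games with lack of information on both sides', *International Journal of Game Theory* 1, 1971.

[16] J.-F. Mertens and S. Zamir, 'A duality theorem on a pair of simultaneous functional equations', *Journal of Mathematical Analysis and Applications* 60, 1977.

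[17] A. Neyman, 'The maximal variation of martingales of probabilities and repeated games with incomplete information', *Journal of Theoretical Probability* 26, 2013.

[18] T. Tao, 'Szemerédi's regularity lemma revisited', *Contributions to Discrete Mathematics* 1, 2006.

[19] M. N. Wegman and J. L. Carter, 'New hash functions and their use in authentication and set equality', *Journal of Computer and System Sciences* 22, 1981.

[20] A. J. Wiggers, F. A. Oliehoek and D. M. Roijers, 'Structure in the value function of two-player zero-sum games of incomplete information', arXiv:1606.06888, 2016.

[21] B. Ziliotto, 'Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim $v_n$', *Annals of Probability* 44, 2016.

[22] M. Zinkevich, 'Online convex programming and generalized infinitesimal gradient ascent', *ICML*, 2003.
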